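# Ill-conditioned stochastic variational inequalities: logarithmic dependence on the condition number, with matching lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kotsalis, Lan and Li solve stochastic generalized strongly monotone variational inequalities (GSMVIs) with $O\{(L/\mu)\log(1/\epsilon)+\sigma^2/(\mu^2\epsilon)\}$ samples. We first present a stochastic tilt-and-cut method that keeps the second term and makes the dependence on $L/\mu$ logarithmic. In dimension $n$, the first term is replaced by $n(1+\tau/(\mu\sqrt\epsilon))$ times one logarithm, where $\tau\le\sigma$ is the largest directional standard deviation of the noise. We then prove that the new bound, including the product of dimension and noise, is optimal up to logarithmic factors for ill-conditioned Euclidean problems with $\sigma^2/\tau^2\ge\sqrt n$. When the noise is confined to a block of variables, we determine the complexity up to logarithmic factors for every block size. All results concern oracle complexity, and the operator need not be monotone.

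## 1. Introduction

Given a closed convex set $X\subseteq\mathbb R^n$ and a map $F:X\to\mathbb R^n$, we consider the variational inequality (VI)
$$
\text{find } x^*\in X:\qquad \langle F(x^*),x-x^*\rangle\ge0\quad\forall x\in X. \tag{1.1}
$$
We assume that a solution $x^*$ exists and that, for some $L,\mu>0$,
$$
\|F(x)-F(x')\|_*\le L\|x-x'\|,\qquad \langle F(x),x-x^*\rangle\ge2\mu V(x,x^*)\qquad\forall x,x'\in X. \tag{1.2}
$$
Here $V$ is a Bregman distance (Section 1.1), equal to $\frac12\|x-x^*\|^2$ in the Euclidean case. Following [13], we call such a problem a generalized strongly monotone VI (GSMVI).

The operator is accessed through a stochastic oracle. Each call at $x\in X$ returns a fresh independent sample $g$ with
$$
\mathbb E g=F(x),\qquad \mathbb E\|g-F(x)\|_*^2\le\sigma^2,\qquad \mathbb E\langle g-F(x),h\rangle^2\le\tau^2\|h\|^2\quad\forall h. \tag{1.3}
$$
The last inequality is not a restriction, since it holds with $\tau=\sigma$. Given $x_0\in X$ with $V(x_0,x^*)\le D^2$ and $0<\epsilon\le D^2$, we seek $\bar x$ with $\mathbb E V(\bar x,x^*)\le\epsilon$. We write
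$$
T:=\frac{\sigma^2}{\mu^2\epsilon},\qquad S:=\frac{\tau}{\mu\sqrt\epsilon}\le\sqrt T .
$$

The main theorem of Kotsalis, Lan and Li [13] states that stochastic operator extrapolation (SOE) solves this problem with
$$
O\{(L/\mu)\log(D^2/\epsilon)+T\} \tag{1.4}
$$
samples. Ji, Lan and Zhu [12] recently extended this theory to residual guarantees and state-dependent noise for monotone operators. Their bound for the distance to the solution is still linear in $L/\mu$.

With exact information, cutting-plane methods trade a polynomial dependence on $L$ for a dependence on the dimension [14, 17, 18], even without monotonicity [1]. Their stochastic versions, developed for convex minimization, estimate every cut accurately [5, 6, 7]. The strongest bounds of this kind that we know are due to Marsden, O'Carroll, Sidford and Zhang [16]. In our normalization they read $\tilde O(n+nT)$ under a variance bound, and $\tilde O(n+nS^2)$ under a high-probability bound on the noise in each direction. Those authors ask whether $\tilde O(n+T)$ is possible for convex minimization.

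Two issues thus remain for GSMVIs. Firstly, SOE pays the full condition number, while mini-batch cutting planes can multiply the statistical term by $n$. Secondly, (1.4) is optimal only when the dimension is unrestricted, which leaves open the complexity when $L/\mu$ is much larger than $n$. Our contributions are as follows.

Firstly, we present a stochastic tilt-and-cut (STC) method whose expected number of samples is
$$
O\{T+n\Lambda(1+S)\}, \tag{1.5}
$$
where $\Lambda$ is the logarithm defined in (1.7). The term $T$ carries only an absolute constant. Since $S\le\sqrt T$, (1.5) is always $O(T+n^2\Lambda^2)$. A variant has a deterministic sample budget.

Secondly, when the noise affects only a block of $k$ variables, we combine STC with accuracy certificates to obtain the bound $\tilde O(kS^2+nk)$.

Thirdly, we prove the lower bound
$$
\Omega\{kS^2+n+n\min(k,S)/\log n\} \tag{1.6}
$$
for Euclidean problems with $L/\mu$ polynomial in $n$ and Gaussian noise on $k$ coordinates. For ill-conditioned Euclidean GSMVIs, these results give the following complexities, up to logarithmic factors.

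| Noise | Lower bound | Upper bound |
|---|---|---|
| (1.3) with $\sqrt n\le\sigma^2/\tau^2\le n$ | $T+n+nS$ | the same |
| on $k$ coordinates, directional variance $\le\tau^2$ | $kS^2+n+n\min(k,S)$ | the same |
| only $\sigma$ prescribed | $T+n+nT^{1/3}$ | $T+n+nT^{1/2}$ |

In particular, $\tilde O(n+T)$ is impossible for GSMVIs. For example, let $T=n$ and let the noise be isotropic on $n^{1/3}$ coordinates. The complexity is then $\tilde\Theta(n^{4/3})$, whereas $nS^2=n^{5/3}$ and (1.4) is at least $L/\mu$.

Section 2 presents and analyzes STC. Section 3 treats block noise, Section 4 proves the lower bound, and Section 5 contains concluding remarks.

### 1.1. Notation and terminology

The dual of the norm $\|\cdot\|$ is $\|\cdot\|_*$. We let $V(x,u)=\omega(u)-\omega(x)-\langle\nabla\omega(x),u-x\rangle$, where $\omega$ is strongly convex with modulus $1$. Thus $V(x,u)\ge\frac12\|u-x\|^2$.

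We assume that $\nabla\omega$ is $L_\omega$-Lipschitz on $X$, with $L_\omega\ge1$. The bound (1.4) does not need this assumption. It holds with $L_\omega=1$ in the Euclidean case, and $L_\omega$ enters our bounds only through
$$
\kappa:=L_\omega+\frac L\mu+\frac{\sigma}{\mu D},\qquad \Lambda:=18+\log\frac{\kappa D^2}{\epsilon}. \tag{1.7}
$$

Densities on $X$ refer to Lebesgue measure on its affine hull. The symbol $\mathbb E_p$ denotes expectation over $u\sim p$, and $|g|_p$ is the standard deviation of $\langle g,u\rangle$ under $p$. We write $\mathrm{KL}(q\|p)=\mathbb E_q\log(q/p)$ and $a_+=\max(a,0)$. Numerical constants are not optimized.

## 2. Stochastic VIs

### 2.1. The stochastic tilt-and-cut method

STC maintains a strongly log-concave density on $X$ and queries its mean. Every iteration tilts the density using one sample. Occasionally it also makes a soft cut using a mini-batch.

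**Algorithm 1 (STC).** Let $x_0\in X$, numbers $0<\lambda_1<\bar\lambda$, and positive integers $N,m$ be given. Draw a sample $g_0$ at $x_0$ and set
$$
p_1(u)\propto\exp\{-\lambda_1[V(x_0,u)+\langle g_0,u\rangle/(\mu\kappa)]\},\qquad u\in X.
$$
For $t=1,2,\dots$, as long as $\lambda_t<\bar\lambda$:

1. Let $x_t$ be the mean of $p_t$. Draw two samples $g_t',g_t$ at $x_t$, and put $s_t=|g_t'|_{p_t}$.
2. With the convention $1/0=\infty$, set
$$
\eta_t=\frac1\mu\min\Big\{\lambda_t,\frac{\sqrt{\lambda_t\bar\lambda}}N\Big\},\qquad \gamma_t=\min\Big\{\eta_t,\frac1{36s_t}\Big\},\qquad \pi_t=(36\gamma_ts_t)^2.
$$
3. Draw $\chi_t\sim\mathrm{Bernoulli}(\pi_t)$. If $\chi_t=1$, let $\bar g_t$ be the average of $m$ new samples at $x_t$.
4. Set $\lambda_{t+1}=\lambda_t+\mu\gamma_t$ and $p_{t+1}\propto p_te^{-\ell_t}$, where
$$
\ell_t(u)=\gamma_t[\langle g_t,u-x_t\rangle+\mu V(x_t,u)]+\frac{5\chi_t}{s_t}\langle\bar g_t,u-x_t\rangle_+ .
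$$
The last term is omitted if $\chi_t=0$.

Output $x_R$, where $R=t$ with probability proportional to $\gamma_t$.

Several ingredients are classical. The tilts are continuous exponential weights [9], which reduce to gradient descent for Gaussian densities [10]. The cuts soften those of the center-of-gravity method [14], in the spirit of probabilistic bisection [11]. The shrunken comparator used below goes back to [3]. The observation that a cut need only be accurate in the direction of the solution is from [16].

The gain comes from the rule that couples tilts and cuts. A tilt has a second-order cost of order $\gamma_t^2s_t^2$, and a cut made with probability $\pi_t$ repays it. In turn, the progress of the tilt pays for the noise in the cut. As a result, batches of size $O(1+S)$ suffice, instead of $O(1+S^2)$.

Note that $-\log p_t$ is strongly convex with modulus $\lambda_t$. We first collect some properties of such densities.

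**Lemma 2.1.** *Let $p\propto e^{-U}$ on $X$, where $U$ is continuous and strongly convex with modulus $\lambda$. Let $x$ be the mean of $p$, and put $\psi(g)=\log\mathbb E_pe^{-\langle g,u-x\rangle}$.*

*(a) $|g|_p^2\le\|g\|_*^2/\lambda$ and $\psi(g)\le\|g\|_*^2/(2\lambda)$.*

*(b) If $|g|_p\le1/12$, then $\psi(g)\le|g|_p^2$.*

*(c) If $|g|_p\ge7$, then $\log\mathbb E_pe^{-\langle g,u-x\rangle_+}\le-1/8$.*

*(d) For $\alpha\in(0,1)$, the law $q$ of $(1-\alpha)x^*+\alpha u$, with $u\sim p$, satisfies*
$$
\mathrm{KL}(q\|p)\le n\log(1/\alpha)+(1-\alpha)[U(x^*)-\mathbb E_pU].
$$
*Moreover, $\mathbb E_pU-U(x^*)\le n$.*

*Proof.* (a) Let $\|g\|_*=1$. Then $U-\frac\lambda2\langle g,\cdot\rangle^2$ is convex. Marginals of log-concave functions are log-concave [19]. Hence $\langle g,u\rangle$ is either constant or has a density equal to $e^{-\lambda z^2/2}$ times a log-concave function. Such a density has variance at most $1/\lambda$ [4]. The same argument applies to every linear tilt of $p$, so $\frac{d^2}{da^2}\psi(ag)\le1/\lambda$. Integrating twice gives the second claim.

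For (b) and (c) we use [15, Lemmas 5.4, 5.5, 5.7]. A real log-concave variable $Z$ with mean $0$ and variance $1$ has density at most $1$, and satisfies $\mathbb P(Z\ge0)\ge1/e$ and $\mathbb P(|Z|>z)\le e^{1-z}$.

(b) The tail bound gives $\mathbb E|Z|^j\le e\,j!$. For $0\le s\le1/12$, we get $\mathbb Ee^{-sZ}\le1+s^2/2+es^3/(1-s)\le1+s^2$.

(c) We have $\mathbb P(Z\ge1/9)\ge1/e-1/9>1/4$. On this event, $e^{-sZ_+}\le1/2$ for $s\ge7$. Thus $\mathbb Ee^{-sZ_+}\le7/8$.

(d) A change of variables gives
$$
\mathrm{KL}(q\|p)=\dim(X)\log(1/\alpha)+\mathbb E_p[U((1-\alpha)x^*+\alpha u)-U(u)].
$$
Convexity gives the first claim. For the second, use $\mathrm{KL}\ge0$, divide by $1-\alpha$, and let $\alpha\uparrow1$. ∎

The next result describes one iteration and uses only (1.3). Let $\mathbb E_t$ denote expectation given the history before iteration $t$.

**Proposition 2.2.** *Suppose that $m\ge2\cdot10^6\,\eta_t\tau^2/\mu$. Let $q$ be a density on $X$, possibly depending on $g_0$, with finite second moment and $K_t:=\mathrm{KL}(q\|p_t)<\infty$. Then*
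$$
\mathbb E_tK_{t+1}\le K_t+\mathbb E_t\Big[\gamma_t\Gamma_t-\frac{\pi_t}{60}\Big]+\frac{870\,\sigma^2\eta_t^2}{\lambda_t}, \tag{2.1}
$$
*where*
$$
\Gamma_t:=\mathbb E_q\Big[\langle F(x_t),u-x_t\rangle+180\langle F(x_t),u-x_t\rangle_++\tfrac98\mu V(x_t,u)\Big].
$$

*Proof.* We drop the index $t$. For the analysis, suppose that $\bar g$ is drawn whether or not $\chi=1$. We have
$$
K_{t+1}-K_t=\log\mathbb E_pe^{-\ell}+\mathbb E_q\ell .
$$

In the first term, discard $\gamma\mu V\ge0$, write $g=g'+(g-g')$, and apply Hölder's inequality:
$$
\log\mathbb E_pe^{-\ell}\le\tfrac13\psi(3\gamma g')+\tfrac13\psi(3\gamma(g-g'))+\tfrac\chi3\log\mathbb E_pe^{-15\langle\bar g,u-x\rangle_+/s}.
$$
Since $3\gamma s\le1/12$, Lemma 2.1(b) bounds the first summand by $3\gamma^2s^2=\pi/432$. Lemma 2.1(a) bounds the second by $3\gamma^2\|g-g'\|_*^2/(2\lambda)$.

The third summand is never positive. It is at most $-\chi/24$ when $|\bar g|_p\ge s/2$, by Lemma 2.1(c). Otherwise, $\|\bar g-g'\|_*^2/\lambda\ge|\bar g-g'|_p^2\ge s^2/4$. In both cases it is at most
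$$
\frac\chi{24}\Big(-1+\frac{4\|\bar g-g'\|_*^2}{\lambda s^2}\Big).
$$
Averaging over $\chi$ turns this into $-\pi/24+216\gamma^2\|\bar g-g'\|_*^2/\lambda$, which is also a valid bound when $s=0$. Now $\gamma\le\eta$, and both $g-g'$ and $\bar g-g'$ have second moment at most $4\sigma^2$. Therefore
$$
\mathbb E_t\log\mathbb E_pe^{-\ell}\le-\tfrac1{30}\mathbb E_t\pi+870\,\sigma^2\eta^2/\lambda. \tag{2.2}
$$

For $\mathbb E_q\ell$, fix $u$ and condition on $g'$, which determines $s$, $\gamma$ and $\pi$. The sample $g$ remains unbiased. A centered variable $Z$ has $\mathbb EZ_+=\frac12\mathbb E|Z|$. Hence the cut term of $\ell(u)$ has expectation at most
$$
180\gamma\sqrt\pi\Big[\langle F(x),u-x\rangle_++\frac{\tau\|u-x\|}{2\sqrt m}\Big].
$$
Young's inequality and the assumption on $m$ give
$$
\frac{90\gamma\sqrt\pi\,\tau\|u-x\|}{\sqrt m}\le\frac\pi{60}+\frac{121500\,\gamma^2\tau^2\|u-x\|^2}m\le\frac\pi{60}+\frac{\gamma\mu}8V(x,u).
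$$
As $\pi\le1$, we obtain $\mathbb E_t\mathbb E_q\ell\le\mathbb E_t[\gamma\Gamma+\pi/60]$. Adding (2.2) proves the result. ∎

### 2.2. Convergence for stochastic GSMVIs

For use in Section 3, we work under a relaxation of (1.2). Suppose that there are a vector $f^*$ and a function $v\ge V(\cdot,x^*)$, with $v(x_0)\le D^2$, such that for all $x\in X$,
$$
\begin{gathered}
\langle f^*,x-x^*\rangle\ge0,\qquad \|F(x)-f^*\|_*\le L\sqrt{2v(x)},\\
\langle F(x),x-x^*\rangle\ge2\mu v(x)-10^{-5}\mu\epsilon.
\end{gathered} \tag{2.3}
$$
Every GSMVI satisfies (2.3) with $f^*=F(x^*)$ and $v=V(\cdot,x^*)$.

**Theorem 2.3.** *Assume (1.3) and (2.3). Put $B=n\Lambda$ and*
$$
\lambda_1=\frac n{D^2},\qquad\bar\lambda=\frac{8B}\epsilon,\qquad N=\lceil B(1+S)+10^6T\rceil,\qquad m=1+\lceil2\cdot10^7S\rceil.
$$
*Then STC stops almost surely, makes $O\{T+n\Lambda(1+S)\}$ oracle calls in expectation, and satisfies $\mathbb E\,v(x_R)\le\epsilon$. In particular, $\mathbb E\,V(x_R,x^*)\le\epsilon$ for every GSMVI.*

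*Proof.* Write $r(u)=\|u-x^*\|$ and $\varphi(u)=\langle f^*,u-x^*\rangle\ge0$.

*The comparator.* Let $w=\|g_0-f^*\|_*/(\mu\kappa)$. Then $\mathbb Ew^2\le(\sqrt2LD+\sigma)^2/(\mu\kappa)^2\le2D^2$. Put $U_1=-\log p_1$. Since $V(x_0,u)\ge r^2/4-D^2$ and $wr\le r^2/8+2w^2$, we have
$$
\frac{U_1(u)-U_1(x^*)}{\lambda_1}\ge\frac{r^2}4-2D^2+\frac\varphi{\mu\kappa}-wr\ge\frac{r^2}8+\frac\varphi{\mu\kappa}-2D^2-2w^2.
$$
Let $q$ be obtained from $p_1$ as in Lemma 2.1(d), with $\alpha=10^{-5}\epsilon/(\kappa D^2)$. The two claims of that lemma give
$$
\mathbb EK_1\le n\log(1/\alpha)+6n\le B,\qquad \mathbb E\,\mathbb E_{p_1}\Big[\frac{r^2}8+\frac\varphi{\mu\kappa}\Big]\le7D^2.
$$
Passing from $p_1$ to $q$ multiplies both $r$ and $\varphi$ by $\alpha$. Hence the quantity
$$
E:=181\cdot10^{-5}\epsilon+\mathbb E_q[181\varphi/\mu+10^5\kappa^2r^2]
$$
satisfies $\mathbb EE\le181\cdot10^{-5}(1+7)\epsilon\le\epsilon/64$.

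*One iteration.* Put $v_t=v(x_t)$ and $\rho_t=\sqrt{2v_t}\ge\|x_t-x^*\|$. By (2.3) and the three-point identity for $V$,
$$
\begin{aligned}
\langle F(x_t),u-x_t\rangle&\le-2\mu v_t+(10^{-5}\mu\epsilon+\varphi+L\rho_tr),\\
V(x_t,u)&\le v_t+L_\omega\rho_tr+\tfrac12L_\omega r^2.
\end{aligned}
$$
The expression in parentheses also bounds $\langle F(x_t),u-x_t\rangle_+$. The terms of $\Gamma_t$ containing $\rho_tr$ sum to at most
$$
181\mu\kappa\rho_tr\le\mu v_t/4+2\cdot181^2\mu\kappa^2r^2.
$$
It follows that $\Gamma_t\le-\mu v_t/2+\mu E$.

While $\lambda_t<\bar\lambda$, we have $\eta_t\tau^2/\mu\le8BS^2/N\le8S$, so Proposition 2.2 applies. Also $870\sigma^2\eta_t^2/\lambda_t\le6960\,TB/N^2\le B/(120N)$. Thus
$$
\mathbb E_t\Big[K_{t+1}+\frac{\pi_t}{60}+\frac{\mu\gamma_tv_t}2\Big]\le K_t+\mathbb E_t[\mu\gamma_t]E+\frac B{120N}. \tag{2.4}
$$

*Counting iterations.* We always have $\lambda_{t+1}\le2\lambda_t$. An iteration with $\gamma_t=\eta_t$ either doubles $\lambda_t$ or increases $\sqrt{\lambda_t}$ by at least $\sqrt{\bar\lambda}/((1+\sqrt2)N)$. The number of such iterations is therefore at most
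$$
\log_2(8\Lambda D^2/\epsilon)+2.5N+2\le2.5\Lambda+2.5N\le5N.
$$
Every other iteration has $\pi_t=1$. At any time, then, the number of iterations performed is at most $5N+\sum_t\pi_t$, and $\sum_t\mu\gamma_t\le2\bar\lambda$.

Whether iteration $t$ is performed is determined by the preceding history. Sum (2.4) over the performed iterations with $t\le j$, use $K_t\ge0$ and $B\le N$, and let $j\to\infty$. This yields
$$
\frac1{120}\mathbb E\sum_t\pi_t+\frac12\mathbb E\sum_t\mu\gamma_tv_t\le B+\frac B4+\frac B{24}\le1.3B.
$$
Hence the expected numbers of cuts and iterations are at most $156B$ and $5N+156B$. The expected number of calls is at most $1+2(5N+156B)+156Bm=O(N)$.

At termination, $\sum_t\mu\gamma_t\ge\bar\lambda-\lambda_1\ge7B/\epsilon$. Therefore $\mathbb E\,v(x_R)\le2.6\epsilon/7\le\epsilon$. ∎

The budget in (1.4) is deterministic. We can obtain a deterministic budget too, with one more logarithm on the term $n\Lambda$ only.

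**Corollary 2.4.** *For every GSMVI, a point $\bar x$ with $\mathbb E\|\bar x-x^*\|^2\le6\epsilon$ can be found with at most $O\{T+n\Lambda S+n\Lambda\log(2D^2/\epsilon)\}$ oracle calls on every run.*

*Proof.* Let $0<r<\sqrt2D$. Run STC with target $r^2/144$, and abort with output $x_0$ if it exceeds eight times the bound on its expected cost. By Markov's inequality, the output is within $r/3$ of $x^*$ with probability at least $3/4$.

We amplify this probability as in [18]. Make $O(\log(1/\delta))$ independent runs, and select an output lying within $2r/3$ of more than half of the outputs, or $x_0$ if there is none. The result is within $r$ of $x^*$ with probability at least $1-\delta$.

Let $r_j=2^{2^j}\sqrt\epsilon$ and $\delta_j=2^{-2^{j+3}}$. Let $J\ge0$ be minimal with $r_J\ge\sqrt2D$. For $j<J$, compute a point $y_j$ as above with parameters $(r_j,\delta_j)$. Put $z_J=x_0$. For $j=J-1,\dots,0$, put $z_j=y_j$ if $\|y_j-z_{j+1}\|\le2r_{j+1}$, and $z_j=z_{j+1}$ otherwise. Output $z_0$.

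If all the $y_j$ are accurate, then $\|z_0-x^*\|\le r_0$. If $j$ is the largest inaccurate index, then $\|z_0-x^*\|\le r_{j+1}+2\sum_{i\le j+1}r_i\le5r_{j+1}$. Hence
$$
\mathbb E\|z_0-x^*\|^2\le4\epsilon+25\epsilon\sum_{j\ge0}2^{-2^{j+2}}\le6\epsilon.
$$
The cost is $O\big(\sum_{j<J}2^j[n\Lambda+2^{-2^j}(n\Lambda S+T)]\big)$, and $2^J=O(\log(2D^2/\epsilon))$. ∎

In view of Corollary 2.4, running the better of STC and SOE is never worse than (1.4). The gain is unbounded as $L/\mu$ grows.

## 3. Stochastic VIs with block structure

In this section the setting is Euclidean and $X=X_1\times X_2$, with $X_1\subseteq\mathbb R^k$. We write $z=(x,y)$, $F=(F_1,F_2)$, and $z^*=(x^*,y^*)$ for the solution. The oracle returns $F_2$ exactly, so we may take $\sigma^2=k\tau^2$. We assume that $X$ has diameter at most $D$ and, increasing $L$ if necessary, that $\|F\|\le LD$ on $X$.

We eliminate $y$ by the accuracy certificates of Nemirovski, Onn and Rothblum [17], and apply STC to $x$.

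**Theorem 3.1.** *Under these assumptions, a point $\bar z$ with $\mathbb EV(\bar z,z^*)\le\epsilon$ can be found with $O(kS^2\Lambda+nk\Lambda^2)$ oracle calls in expectation.*

*Proof.* Fix $x\in X_1$, and let $\alpha=10^{-5}\epsilon/(\kappa D^2)$. Starting from $Y_1=X_2$, let $y_i$ be the centroid of $Y_i$, and put
$$
G_i=F_2(x,y_i),\qquad Y_{i+1}=\{y\in Y_i:\langle G_i,y-y_i\rangle\le0\}.
$$
Each nontrivial cut retains at most a fraction $1-1/e$ of the volume [8]. After $O(n\Lambda)$ steps, the remaining set contains no set of the form $y+\alpha(X_2-y)$ with $y\in X_2$. Thus $\min_i\langle G_i,y_i-y\rangle\le\alpha LD^2$ for every $y\in X_2$. The minimax theorem provides a probability vector $\nu$ with
$$
\sum_i\nu_i\langle G_i,y_i-y\rangle\le10^{-5}\mu\epsilon\qquad\forall y\in X_2. \tag{3.1}
$$
If some $\langle G_i,\cdot\rangle$ is constant on $X_2$, we stop early and take $\nu_i=1$.

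The points $y_i$ and weights $\nu_i$ are deterministic functions of $x$. Define
$$
\Phi(x)=\sum_i\nu_iF_1(x,y_i),\qquad v(x)=\sum_i\nu_iV((x,y_i),z^*).
$$
By (1.1), (1.2) and (3.1) with $y=y^*$, the operator $\Phi$ satisfies (2.3) on $X_1$ with $f^*=F_1(z^*)$.

To estimate $\Phi(x)$, replace each $F_1(x,y_i)$ having $\nu_i>0$ by the average of $\lceil(1+S^2)\nu_i\rceil$ samples. Including the computation of $\nu$, this costs $O(S^2+n\Lambda)$ calls. The estimate is unbiased. Its directional variance is at most $\tau^2/(1+S^2)\le\mu^2\epsilon$, and its total variance is at most $k\tau^2/(1+S^2)$.

Theorem 2.3 in dimension $k$ therefore achieves $\mathbb E\,v(x_R)\le\epsilon$ with $O(k\Lambda)$ such estimates in expectation. Output $\bar z=(x_R,\sum_i\nu_iy_i)$, using the certificate at $x_R$. By convexity, $V(\bar z,z^*)\le v(x_R)$. ∎

The better of Theorems 2.3 and 3.1 needs $\tilde O\{kS^2+n+n\min(k,S)\}$ calls. We next show that this cannot be improved.

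## 4. Lower complexity bounds

The setting is again Euclidean. In the hard problems, the solution is revealed one coordinate at a time, and only at points near an unknown $k$-dimensional subspace. The noise hides the slopes of this subspace. An algorithm must then locate the subspace anew for each of about $k$ moves.

### 4.1. A family of hard GSMVIs

Let $d$ exceed a sufficiently large absolute constant, and let $32\log d\le k\le d$. All $o(1)$ terms tend to zero as $d\to\infty$, uniformly in $k$ and in the algorithm. Put
$$
\beta=3e^{10},\qquad h=d^{-6},\qquad\delta=d^{-7},\qquad X=[-1,1]^k\times[-d^{-1/2},d^{-1/2}]^d.
$$
The squared diameter of $X$ is at most $8k$.

For $x\in[-1,1]^k$, let $\phi_v(x)$ be the probability that $h\lfloor x/h+\upsilon\mathbf 1\rfloor=v$, where $\upsilon$ is uniform on $[0,1]$. Each coordinate jumps at most once as $\upsilon$ varies. So the support $\mathcal G(x)$ of these weights has at most $k+1$ points, all within $h\sqrt k$ of $x$. Moreover,
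$$
\sum_v\phi_v(x)v=x,\qquad\sum_v|\phi_v(x)-\phi_v(x')|\le2\|x-x'\|_1/h. \tag{4.1}
$$

Draw independently:

- a uniform sign vector $s\in\{\pm1\}^k$;
- vectors $b_i\sim\mathcal N(0,\beta^2I_k)$ for $i\le d$;
- scalars $\vartheta_{i,v}\sim\mathcal N(0,d^{-2})$ for $i\le d$ and $v\in h\mathbb Z^k\cap[-2,2]^k$.

We call $(b_i,\vartheta_{i,\cdot})$ *row $i$*. Define
$$
c_{i,v}=\langle b_i,v\rangle+\vartheta_{i,v},\qquad \varrho_i(z)=d^3y_i-\sum_v\phi_v(x)c_{i,v},\qquad z^*=\big(s,(d^{-3}\langle b_i,s\rangle)_{i\le d}\big).
$$
Let $[a]=\min(1,a_+)$. We introduce $d+k$ ordered *tests*, each with a value $\theta_l$ and a vector $a_l$:
$$
\begin{aligned}
\theta_i&=[(|\varrho_i|-2)/\delta],& a_i&=8k\,\mathrm{sign}(\varrho_i)\,(-b_i,d^3e_i),&& i\le d,\\
\theta_{d+j}&=[(1-s_jx_j-\delta)/\delta],& a_{d+j}&=-(8k/\delta)\,s_j\,(e_j,0),&& j\le k.
\end{aligned}
$$
With $w_l=\theta_l\prod_{l'<l}(1-\theta_{l'})$ and $w_\infty=\prod_l(1-\theta_l)$, set
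$$
F(z)=\sum_{l=1}^{d+k}w_la_l+w_\infty(z-z^*). \tag{4.2}
$$
The oracle adds independent $\mathcal N(0,\tau^2I_k)$ noise to the first block.

Let $\mathcal E$ be the event that $\|b_i\|\le\beta d$ and $|\vartheta_{i,v}|\le1$ for all $i,v$. There are at most $(5/h)^k$ grid points, so Gaussian tail bounds give $\mathbb P(\mathcal E)=1-o(1)$.

**Lemma 4.1.** *On $\mathcal E$, we have $z^*\in X$ and $F(z^*)=0$, and (1.2) holds with $\mu=1$ and $L=d^{O(1)}$.*

*Proof.* We have $|y_i^*|\le\beta d^{-3/2}\le d^{-1/2}$. By (4.1),
$$
|\varrho_i(z)-(d^3y_i-\langle b_i,x\rangle)|\le1. \tag{4.3}
$$
Thus all tests vanish at $z^*$, and $F(z^*)=0$.

If $\theta_i>0$, then $\langle a_i,z-z^*\rangle\ge8k(|\varrho_i|-1)\ge8k$. If $\theta_{d+j}>0$, then $\langle a_{d+j},z-z^*\rangle=(8k/\delta)(1-s_jx_j)\ge8k$. The weights in (4.2) sum to one and $8k\ge\|z-z^*\|^2$. Hence $\langle F(z),z-z^*\rangle\ge\|z-z^*\|^2$.

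Finally, (4.1) shows that the functions $\theta_l$ and $\theta_i\,\mathrm{sign}(\varrho_i)$ are $d^{O(1)}$-Lipschitz. They are bounded by one, and their vector coefficients have norm $d^{O(1)}$. This gives the Lipschitz bound. ∎

### 4.2. Lower bounds for stochastic GSMVIs

By conditioning on its random seed, we may fix a deterministic algorithm. Call a query *deep* if $\theta_i<1$ for all $i\le d$. Let $r=\lceil k/8\rceil$. A *staircase* consists of $r$ deep queries $z^{(1)},\dots,z^{(r)}$ for which there are indices $j_1<\dots<j_r$ with
$$
|x^{(l)}_{j_l}-s_{j_l}|\ge1,\qquad |x^{(l)}_j-s_j|\le2\delta\quad\text{for all }j<j_l. \tag{4.4}
$$

**Lemma 4.2.** *With probability at least $1-e^{-k/8}$, either the queries contain a staircase or the output $\bar z$ satisfies $\|\bar z-z^*\|^2>k/8$.*

*Proof.* Evaluate $F$ by going through the tests in order and stopping at the first value equal to $1$. Say that $s_j$ is *read* when test $d+j$ is reached. Let $\hat x_j$ be the $j$th coordinate of the query at which $s_j$ is first read, or of the output if it is never read.

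Given the rows and the noise, $\hat x_j$ is a function of $s_1,\dots,s_{j-1}$. Hence the *miss* $s_j\hat x_j\le0$ has conditional probability at least $1/2$. By the Azuma–Hoeffding inequality, there are at least $k/4$ misses with probability at least $1-e^{-k/8}$.

If $\|\bar z-z^*\|^2\le k/8$, at most $k/8$ misses belong to unread signs. At least $r$ misses then belong to read signs, and the corresponding queries satisfy (4.4). ∎

**Proposition 4.3.** *Suppose that $\tau\ge8\beta k^{3/2}$ and that the algorithm makes at most $Q=\lfloor dk/(128\log d)\rfloor$ queries. The probability that $\mathcal E$ holds and the queries contain a staircase is $o(1)$.*

*Proof.* Condition on $s$, and assume that exactly $Q$ queries $z_t=(x_t,y_t)$ are made. Note that $1\le Q\le d^2$. We simulate the oracle from linear Gaussian measurements and short discrete labels. We then take a union bound over the labels.

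*Step 1: the simulation.* Initially reveal $\langle b_i,s\rangle$ for every $i$, which determines $z^*$. Let $\mathcal R_i$ be the set of grid points $v$ for which $c_{i,v}$ has been revealed so far. At query $t$, call row $i$ *old* if $\mathcal G(x_t)$ meets $\mathcal R_i$, and *new* otherwise.

The true label of query $t$ has two parts:

- the first $i\le d$ with $\theta_i=1$, together with $\mathrm{sign}(\varrho_i)$, or a symbol saying that there is no such $i$;
- the set $H_t$ of new rows with $0<\theta_i<1$.

Given any label, true or not, the simulator proceeds as follows.

1. For $i\in H_t$, it reveals $\langle b_i,x_t\rangle$.
2. For $i\in H_t$ and for every old row $i$, it reveals $c_{i,v}$ for all $v\in\mathcal G(x_t)$, and computes $\theta_i$ and $\mathrm{sign}(\varrho_i)$.
3. It sets $\theta_i=0$ for the other rows. For the row named in the first part of the label, it overrides these values by $\theta_i=1$ and the stated sign. It then computes all weights in (4.2).
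4. For each $i\le d$ with $w_i>0$, it reveals $b_i$ plus independent Gaussian noise of covariance $\tau^2I_k/(64k^2w_i)$. It uses these vectors in place of $b_i$ in (4.2).
5. The resulting noise has covariance $\tau^2(\sum_{i\le d}w_i)I_k$. The simulator adds independent Gaussian noise to bring this to $\tau^2I_k$.

With true labels, all weights are correct, so the joint law of the instance and the queries is that of the actual run.

For each fixed label sequence $\mathbf a$, define *run $\mathbf a$* using the same instance and the same underlying standard Gaussian variables. It coincides with the true run whenever $\mathbf a$ is the true label sequence.

In run $\mathbf a$, every observation of the instance is an exact or Gaussian-perturbed linear measurement of a single row. Each measurement is chosen from earlier observations. Given the history of run $\mathbf a$, the rows are therefore independent and Gaussian, with the same covariances as if the measurements had been fixed in advance. In what follows we never condition on $\mathcal E$ or on the truth of $\mathbf a$.

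*Step 2: few label sequences matter.* Write $|\mathbf a|=\sum_t|H_t|$. For a new row in run $\mathbf a$, the variables $\vartheta_{i,v}$ with $v\in\mathcal G(x_t)$ are independent of the history and of $b_i$. Thus $\varrho_i(z_t)$ is conditionally Gaussian with variance at least $d^{-2}/(k+1)$. The conditional probability that $0<\theta_i<1$ is at most $\delta d^2=d^{-5}$.

For $i\in H_t$, the outcome of this event is revealed at step $t$. Independence of the rows then gives
$$
\mathbb P(\mathbf a\text{ is true})\le d^{-5|\mathbf a|}.
$$
At most $(3d)^Q(Qd)^j\le(3d)^Qd^{3j}$ sequences have $|\mathbf a|=j$. So the true sequence has $|\mathbf a|\ge Q$ with probability at most $2(3/d)^Q=o(1)$. The number of sequences with $|\mathbf a|<Q$ is at most $d^{5Q}$.

*Step 3: half of the rows remain uncertain.* Fix $\mathbf a$ with $|\mathbf a|<Q$, and condition on the complete history of run $\mathbf a$. Let $n_i$ count the times $t$ with $i\in H_t$. Let $\bar w_i$ be the sum of $w_i$ over all queries. Since $\sum_i(n_i+\bar w_i)\le2Q$, at least $d/2$ rows satisfy
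$$
n_i+\bar w_i\le4Q/d\le k/(32\log d). \tag{4.5}
$$

Fix such a row. Let $P_i$ be the orthogonal projector onto the orthogonal complement of $\{s\}\cup\{x_t:i\in H_t\}$. The conditional law of $b_i$ is supported on a translate of the range of $P_i$. Its precision on that range is
$$
\Big(\beta^{-2}+\frac{64k^2\bar w_i}{\tau^2}\Big)P_i+d^2\sum_{v\in\mathcal R_i}(P_iv)(P_iv)^\top.
$$

By induction on time, each $v\in\mathcal R_i$ is within $2Qh\sqrt k$ of some $x_t$ with $i\in H_t$. Hence $\|P_iv\|\le2Qh\sqrt k$. Since $|\mathcal R_i|\le Q(k+1)$, the last term has norm at most $8d^{10}h^2\le\beta^{-2}$. Also $64k^2\bar w_i/\tau^2\le\beta^{-2}$. Consequently,
$$
\mathrm{Cov}(b_i)\succeq\tfrac13\beta^2P_i,\qquad\mathrm{rank}(I-P_i)\le1+n_i. \tag{4.6}
$$

*Step 4: a staircase is unlikely.* The history determines the queries. Fix $r$ of them satisfying (4.4). There are at most $Q^r\le d^{2k}$ choices. Let $M$ be the $r\times k$ matrix with rows $x^{(l)}-s$, and put $\beta'=\beta/\sqrt3$.

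The columns $j_1,\dots,j_r$ of $M$ form a matrix $M'$. By (4.4), $M'$ is within $2\delta r\le1/\beta'$ in operator norm of a triangular matrix $M_0$ with $|\det M_0|\ge1$. Their singular values $\varsigma_l$ thus satisfy
$$
\sqrt{1+\beta'^2\varsigma_l(M')^2}\ge\frac{1+\beta'\varsigma_l(M')}{\sqrt2}\ge\frac{\beta'\varsigma_l(M_0)}{\sqrt2}.
$$
Since $MM^\top\succeq M'M'^\top$, we get $\det(I+\beta'^2MM^\top)^{1/2}\ge(\beta/\sqrt6)^r\ge e^{10r}$.

The eigenvalues of $I+\beta'^2MM^\top$ lie in $[1,d^4]$. Eigenvalue interlacing and (4.6) give
$$
\det\big(I+\mathrm{Cov}(Mb_i)\big)^{1/2}\ge e^{10r}d^{-2(1+n_i)}\ge e^{9r}.
$$
The last inequality uses (4.5) and $k\ge32\log d$.

Suppose that $\mathcal E$ holds and the chosen queries are deep. Then (4.3) implies $\|Mb_i-\zeta_i\|^2\le16r$, where $\zeta_i=(d^3y_i^{(l)}-\langle b_i,s\rangle)_{l\le r}$ is determined by the history. For any Gaussian vector $Z$ and any fixed $\zeta$,
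$$
\mathbb P(\|Z-\zeta\|^2\le16r)\le e^{8r}\,\mathbb Ee^{-\|Z-\zeta\|^2/2}\le e^{8r}\det(I+\mathrm{Cov}\,Z)^{-1/2}.
$$
So each row satisfying (4.5) meets this requirement with conditional probability at most $e^{-r}$, independently of the other rows.

Summing over the choices of queries and over $\mathbf a$, the probability in the statement is at most
$$
o(1)+d^{5Q+2k}e^{-rd/2}\le o(1)+\exp\Big(\frac{5dk}{128}+2k\log d-\frac{dk}{16}\Big)=o(1).\qquad∎
$$

**Theorem 4.4.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge C$, $1\le k\le n$, $\mu,\epsilon>0$ and $\tau\ge0$. Consider Euclidean GSMVIs such that:*

- *$X\subseteq\mathbb R^n$ is a box of squared diameter at most $2048\epsilon$;*
- *$L\le n^C\mu$ and $F(z^*)=0$;*
- *the noise is Gaussian, is supported on the first $k$ coordinates, and has covariance at most $\tau^2I_k$.*

*If a randomized algorithm achieves $\mathbb EV(\bar z,z^*)\le\epsilon$ on all these problems, then its worst-case expected number of oracle calls is at least*
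$$
c\,\{kS^2+n+n\min(k,S)/\log n\}.
$$

*Proof.* Stop the algorithm after $Q$ calls, where $Q$ is the integer part of sixteen times its worst-case expected cost. By Markov's inequality, it then achieves $\|\bar z-z^*\|^2\le32\epsilon$ with probability at least $7/8$ on every problem. We bound $Q$ from below by each term separately.

*The third term.* Let $k'=\lfloor\min\{k/2,S/(128\beta)\}\rfloor$ and $d=n-k'\ge k'$. If $k'<32\log d$, the third term is $O(n)$ and is covered by the second. Otherwise, rescale the variables and the operator so that $\mu=1$ and $32\epsilon=k'/8$. This preserves $S$ and $L/\mu$, and gives $\tau=S\sqrt{k'}/16\ge8\beta k'^{3/2}$. Lemmas 4.1 and 4.2 and Proposition 4.3, applied with $k'$, show that $Q>dk'/(128\log d)$.

*The second term.* Use the construction with $n$ signs, no $y$-block, no row tests and no noise. Scale it so that $32\epsilon=n/8$. The proofs of Lemmas 4.1 and 4.2 still apply. The queries of a staircase are distinct, so $Q\ge n/8$.

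*The first term.* This is the classical bound for Gaussian mean estimation. Take $X=[-a,a]^k\times\{0\}$ with $ka^2=256\epsilon$. Let $F(z)=\mu(z-(as,0))$, with $s$ uniform on $\{\pm1\}^k$ and noise $\mathcal N(0,\tau^2I_k)$. The signs of $\bar x$ estimate $s$ with expected error fraction at most $1/8+1/8$. On the other hand, $Q$ samples leave each sign with error probability at least $\mathbb P(\mathcal N(0,1)>\mu a\sqrt Q/\tau)$. Hence $\mu a\sqrt Q\ge\tau/2$, that is, $Q\ge kS^2/1024$. ∎

In view of Theorem 4.4, the bound at the end of Section 3 is optimal up to logarithmic factors for every $k$. The theorem also gives the other two rows of the table in Section 1.

**Corollary 4.5.** *Consider Euclidean GSMVIs with prescribed parameters $n\ge C$, $L/\mu\ge n^C$ and $D^2\ge2048\epsilon$.*

*(a) If $\sqrt n\le\sigma^2/\tau^2\le n$, then (1.5) is optimal up to a factor $O(\Lambda\log n)$.*

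*(b) If only $\sigma$ is prescribed, then $\Omega(T+n+nT^{1/3}/\log n)$ calls are necessary.*

*Proof.* (a) Take $k=\lfloor\sigma^2/\tau^2\rfloor$, so that $kS^2\ge T/2$ and $k^2\ge n/4$. If $S\le k$, the third term in Theorem 4.4 is $nS/\log n$. If $S>k$, then $kS^2\ge k^2S\ge nS/4$.

(b) We may assume $T\ge1$. Take $k=\min\{n,\lfloor T^{1/3}\rfloor\}$ and $\tau^2=\sigma^2/k$. Then $kS^2=T$ and $S\ge k$. This proves the claim if $k<n$. If $k=n$, the term $T$ dominates $nT^{1/3}$. ∎

## 5. Concluding remarks

The linear dependence on the condition number in the SOE bound can be replaced by a logarithmic one, with only a constant-factor loss in the statistical term. The price is a term of order $n(1+S)$. For ill-conditioned Euclidean problems, this price is necessary up to logarithmic factors whenever $\sigma^2/\tau^2\ge\sqrt n$. For block noise, the exact price up to such factors is $n+n\min(k,S)$.

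Three questions are not settled here. When only $\sigma$ is prescribed, the exponent of $T$ multiplying $n$ lies between $1/3$ and $1/2$. Our hard operators need not be monotone, so better bounds may hold for strongly monotone VIs or for convex minimization. Finally, STC uses exact means and variances of known log-concave densities. Computing them needs no oracle calls, and random-walk approximations in the spirit of [2] are natural, but we have not analyzed the resulting arithmetic cost.

## References

[1] I. Anagnostides, G. Farina, T. Sandholm and B. H. Zhang, *A polynomial-time algorithm for variational inequalities under the Minty condition*, preprint, 2025.

[2] D. Bertsimas and S. Vempala, *Solving convex programs by random walks*, J. ACM, 51 (2004).

[3] A. Blum and A. Kalai, *Universal portfolios with and without transaction costs*, Mach. Learn., 35 (1999).

[4] H. J. Brascamp and E. H. Lieb, *On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems*, J. Funct. Anal., 22 (1976).

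[5] V. Feldman, C. Guzmán and S. Vempala, *Statistical query algorithms for mean vector estimation and stochastic convex optimization*, arXiv:1512.09170.

[6] E. Gladin, A. Gasnikov and E. Ermakova, *Vaidya's method for convex stochastic optimization in small dimension*, arXiv:2201.10626.

[7] E. Gladin and K. Zaynullina, *Ellipsoid method for convex stochastic optimization in small dimension*, arXiv:2011.04462.

[8] B. Grünbaum, *Partitions of mass-distributions and of convex bodies by hyperplanes*, Pacific J. Math., 10 (1960).

[9] E. Hazan, A. Agarwal and S. Kale, *Logarithmic regret algorithms for online convex optimization*, Mach. Learn., 69 (2007).

[10] D. van der Hoeven, T. van Erven and W. Kotłowski, *The many faces of exponential weights in online learning*, COLT, 2018.

[11] M. Horstein, *Sequential transmission using noiseless feedback*, IEEE Trans. Inform. Theory, 9 (1963).

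[12] Y. Ji, G. Lan and J. Zhu, *Computation of strong solutions to stochastic variational inequalities*, arXiv:2609.04188.

[13] G. Kotsalis, G. Lan and T. Li, *Simple and optimal methods for stochastic variational inequalities, I: operator extrapolation*, SIAM J. Optim., 32 (2022); arXiv:2011.02987.

[14] A. Yu. Levin, *On an algorithm for the minimization of convex functions*, Soviet Math. Dokl., 6 (1965).

[15] L. Lovász and S. Vempala, *The geometry of logconcave functions and sampling algorithms*, Random Structures Algorithms, 30 (2007).

[16] A. Marsden, L. O'Carroll, A. Sidford and C. Zhang, *Isotropic noise in stochastic and quantum convex optimization*, arXiv:2510.20745.

[17] A. Nemirovski, S. Onn and U. G. Rothblum, *Accuracy certificates for computational problems with convex structure*, Math. Oper. Res., 35 (2010).

[18] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

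[19] A. Prékopa, *On logarithmic concave measures and functions*, Acta Sci. Math. (Szeged), 34 (1973).
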